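# The Exact Price of Policy Efficiency Across Initial Distributions in Convex Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based methods solve constrained reinforcement learning (CRL) problems by storing several deterministic policies and mixing them. Cai et al. (2021) showed that $\min\{m+1,\,O(Q^2/\epsilon)\}$ stored policies give error $\epsilon$, where $m$ is the number of measurements and $Q$ bounds their long-term norm. These policies are fitted to one initial distribution. We show that neither bound can be made independent of that distribution, even if one stochastic policy is feasible from every state and the mixing weights are re-optimized for every start.

Our main result is the exact dimension-free minimax error of $k$ stored policies,
$$\frac{R^2}{2\,\bigl(1+(k-1)(1-\gamma^2)\bigr)},$$
where $\gamma$ is the discount factor and $R\le 2Q$ is the radius of the achievable measurements around the feasible policy. Serving all starts therefore multiplies the optimal policy count by about $1/(1-\gamma^2)$. The matching upper bound uses uniform weights. Its policies are stationary in acyclic problems and use a step counter otherwise. We also show that four measurements already force polynomially many policies in $1/\epsilon$.

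## 1. Introduction

**Table 1.** Number of deterministic policies stored to reach error $\epsilon$ (half the squared distance to the target set). The upper bounds in the last two rows use a step counter unless the problem is acyclic. The lower bounds hold with or without one.

| Work | Initial distributions | Policy efficiency |
|---|---|---|
| Le et al. (2019); Miryoosefi et al. (2019) | one | $O(1/\epsilon)$ |
| Cai et al. (2021) | one | $\min\{m+1,\,O(Q^2/\epsilon)\}$ |
| Independent sampling (Appendix A) | $N$ | $O(R^2\log(2N)/\epsilon)$ |
| This paper, unrestricted $m$ | all | exactly $\bigl\lceil 1+\frac{R^2/(2\epsilon)-1}{1-\gamma^2}\bigr\rceil$ |
| This paper, fixed $m\ge4$ and $\gamma$ | all | between $\epsilon^{-\Omega(1)}$ and $O(\epsilon^{-1/2})$ |

A trained agent is often started in conditions that differ from those of training. In unconstrained reinforcement learning (RL) this costs no memory, because one optimal value function gives a policy that is optimal from every state.

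Constraints generally require randomization, which value-based methods supply by drawing one of several stored policies at the start of an episode. Game-theoretic methods store one policy per round (Le et al., 2019; Miryoosefi et al., 2019). The minimum norm point method of Cai et al. (2021) reaches error $16Q^2/(t+2)$ after $t$ rounds and retains at most $m+1$ policies. They also show that $m+1$ are necessary for exact feasibility. Neither guarantee depends on the number of states, and the discount enters only through $Q$. We ask whether an equally small set of policies can serve every initial distribution, as one policy does in unconstrained RL.

Earlier work either fixes the start or pays for the number of starts. The conversion of stochastic policies into mixtures goes back to Kuhn (1953). Feinberg & Shwartz (1996) and Feinberg & Rothblum (2012) bound the randomization needed for a given initial distribution. For one distribution, Maurey's sampling argument (Pisier, 1981) gives error $R^2/(2k)$ with $k$ policies, and this rate is tight (Mirrokni et al., 2017). For $N$ distributions, sampling loses a factor $\log N$ (Althöfer, 1994; Lipton & Young, 1994). Recent work on several environments uses mixtures whose size grows with the number of environments (Bovy et al., 2026), or searches for a good small policy set in a given instance (Lutz et al., 2026). We know of no earlier tight bound that is independent of the number of states.

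We assume that some stationary stochastic policy is feasible for all the initial distributions of interest, so the only difficulty is to represent it by deterministic policies. A backward rounding procedure does this with a loss of $1/(1-\gamma^2)$ in place of $\log N$. Our main result is that this loss is unavoidable, with the same constant. We construct a problem in which, whatever policies are stored, their rounding errors at successive steps accumulate at some initial state. Finally, two constructions in fixed dimension rule out any bound that depends on $m$ alone.

## 2. Background

A *vector-valued Markov decision process* (MDP) has a finite state set $S$, finitely many actions at each state, transitions $P$, measurements $c(s,a)\in\mathbb R^m$, and a discount $\gamma\in(0,1)$. The long-term measurement of a policy $\sigma$ is
$$J_s(\sigma)=\mathbb E\Bigl[\sum_{t\ge0}\gamma^t c(s_t,a_t)\Bigm| s_0=s\Bigr],\qquad J_\beta(\sigma)=\sum_s\beta(s)J_s(\sigma).$$
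All norms of vectors are Euclidean.

A *deterministic policy* chooses its action from the current state and the step number. It is *stationary* if it ignores the step number. In neither case does it remember the initial state. An MDP is *acyclic* if no state can be revisited, apart from an absorbing terminal state $\bot$ with zero measurement.

An *instance* consists of an MDP, a closed convex set $\Omega\subseteq\mathbb R^m$, a family $\mathcal B$ of initial distributions, and a stationary stochastic policy $\pi$ with $J_\beta(\pi)\in\Omega$ for all $\beta\in\mathcal B$. Its scale is measured by
$$Q=\max_{s,\sigma}\|J_s(\sigma)\|,\qquad R=\max_{s,\sigma}\|J_s(\sigma)-J_s(\pi)\|\le 2Q .$$
These maxima are the same over all policies as over stationary deterministic ones, since the latter maximize every linear function of $J_s$.

A *library* is a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)$ of deterministic policies. For a probability vector $w$, the error of the mixed policy is
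$$\mathtt{err}_\beta(\boldsymbol\sigma,w)=\tfrac12\,\mathtt{dist}^2\Bigl(\sum_j w_jJ_\beta(\sigma_j),\,\Omega\Bigr).$$
Weights are cheap to store, so we consider both fixed and adaptive weights:
$$E_k^{\rm fix}=\inf_{\boldsymbol\sigma}\inf_w\sup_{\beta\in\mathcal B}\mathtt{err}_\beta(\boldsymbol\sigma,w),\qquad E_k^{\rm ad}=\inf_{\boldsymbol\sigma}\sup_{\beta\in\mathcal B}\inf_w\mathtt{err}_\beta(\boldsymbol\sigma,w).$$
Clearly $E_k^{\rm ad}\le E_k^{\rm fix}$. The two agree when $\mathcal B$ is a singleton, which is the setting of Cai et al. (2021).

Any MDP with a stationary policy $\pi$ gives an instance by *centering*, a form of potential-based shaping (Ng et al., 1999). Replace $c(s,a)$ by
$$c(s,a)+\gamma\sum_{s'}P(s'|s,a)J_{s'}(\pi)-J_s(\pi).$$
By telescoping, this subtracts $J_s(\pi)$ from every $J_s(\sigma)$. Then $\pi$ is feasible for $\Omega=\{0\}$ from every state, and $Q=R$.

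The next example shows why several starts are harder than one.

**Example 1 (Ladder).** The ladder of depth $d$ has states $(h,t)$ with $0\le h\le d$ and $t\in2^{-h}\mathbb Z\cap[0,1]$. At level $h\ge1$, two actions round $t$ down or up to $2^{-(h-1)}\mathbb Z$ and move to level $h-1$. Both level-0 states lead to $\bot$, and only $(0,1)$ gives a nonzero measurement. The uniform policy reaches $(0,1)$ from $(d,t)$ with probability $t$.

Under a deterministic policy, each rounding map is nondecreasing and fixes $0$ and $1$. Hence the policy reaches $(0,1)$ from $(d,t)$ exactly when $t$ exceeds a threshold. In other words, its outcome *jumps* across exactly one of the $2^d$ cells $[t,t+2^{-d}]$. If $k<2^d$, some cell has no jump from any policy in the library. A fixed mixture then has the same measurement at both ends of this cell, while the uniform policy does not.

## 3. A Backward Rounding Approach

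Independent sampling needs a union bound over the states. We avoid it by fixing the last decisions first, so that each state can be checked when its own actions are chosen.

> **Algorithm 1** One Step of Backward Rounding
>
> **Input:** a state $s$ and continuation policies $\sigma_1,\dots,\sigma_k$.
>
> 1. For all $j$ and $a$, set $x_j(a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)J_{s'}(\sigma_j)-J_s(\pi)$.
> 2. Choose $a_1,\dots,a_k$ to minimize $\bigl\|\frac1k\sum_jx_j(a_j)\bigr\|$.
> 3. Let the $j$-th policy play $a_j$ at $s$ and then follow $\sigma_j$.

**Theorem 3.1 (Upper Bound).** *Every instance has a library whose uniform mixture has, for all $\beta\in\mathcal B$, error at most*
$$\frac12\min\left\{\frac{R^2}{1+(k-1)(1-\gamma^2)},\ \frac{Q^2}{k(1-\gamma^2)},\ \frac{mR^2}{k^2(1-\gamma^2)}\right\}.$$
*If the MDP is acyclic, the policies can be taken stationary.*

The proof is in Appendix B.1. It compares line 2 with a random choice of actions. The third bound first passes to a vertex of a polytope, in the manner of Beck & Fiala (1981). The theorem concerns memory only, and we make no claim about running time.

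## 4. A Matching Lower Bound

Algorithm 1 never tries to prepare for the decisions that remain to be made, and it never adjusts the weights. We now show that neither could help in the worst case.

### 4.1. The Hard Instance

Fix integers $k,H\ge1$ and $\eta\in(0,1)$. Put
$$L=\sum_{i=0}^{H-1}\gamma^{2i},\qquad \rho=\frac{k}{k+L-1}.$$
Starting from $e_0=q_0=0$, define nonnegative numbers for $1\le h\le H$ by
$$\tau_h=\gamma^2e_{h-1}^2,\qquad e_h^2=\tau_h+\rho/k,\qquad q_h^2=\tau_h+\rho. \tag{1}$$
Up to small errors, $e_h$ will be the distance forced at level $h$, and $q_h$ the radius of the measurements there. Solving the recursion gives
$$q_h\le q_H=1,\qquad e_H^2=\frac{L}{k+L-1}\ge\frac1k .$$
Set
$$\delta=\frac{\eta}{28H\sqrt k},\qquad A=\lceil\delta^{-2}\rceil,\qquad m=\bigl\lceil2\delta^{-2}\ln(8A^{k+H})\bigr\rceil,$$
and let $\mathcal N$ be a finite $\delta$-net of the ball of radius $2$ in $\mathbb R^m$.

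The MDP has levels $S_0=\{\bot\},S_1,\dots,S_H$. A *candidate* for level $h$ is a tuple
$$s=\bigl((y_1,s_1),\dots,(y_A,s_A)\bigr),\qquad y_a\in\mathcal N,\quad s_a\in S_{h-1}.$$
Action $a$ moves to $s_a$ and gives measurement $c(s,a)=y_a-\bar y$, where $\bar y$ is the average of the $y_a$. The discounted sums along paths from $s$ form the set
$$K(s)=\bigcup_a\bigl(c(s,a)+\gamma K(s_a)\bigr),\qquad K(\bot)=\{0\},$$
which has at most $A^h$ points. The level $S_h$ consists of all candidates such that every point of $K(s)$ has norm at most $q_h+5h\delta$.

Let $\pi$ be the uniform policy, let $\Omega=\{0\}$, and let $\mathcal B$ be the point masses on $S_H$. The measurements at each state average to zero, so $J_s(\pi)=0$ for all $s$. By construction, $Q=R\le1+5H\delta$.

### 4.2. Gaussian Profiles and Theoretical Analysis

**Theorem 4.1 (Lower Bound).** *The instance above is acyclic, has deterministic transitions, has $m$ and $A$ polynomial in $k$, $H$ and $1/\eta$, and satisfies*
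$$E_k^{\rm ad}\ \ge\ (1-\eta)\,\frac{R^2}{2}\cdot\frac{L}{k+L-1}.$$

The proof is in Appendix B.2. Call the $k$ long-term measurements of the library at a state its *profile*. We show that, at each level, almost every sample from a suitable Gaussian distribution is close to the profile of some state. We can therefore find $A$ states whose profiles share one error vector and are otherwise independent, and make them the successors of a new state. No choice of actions there removes the shared error, and every choice adds a new, nearly orthogonal error.

The library may choose its actions at the new state arbitrarily, which destroys the Gaussian distribution. However, it has only $A^k$ choices. One of them occurs with probability at least $1/(2A^k)$, and Gaussian concentration restores probability close to one at a small cost in accuracy.

This use of concentration after a pigeonhole step follows Gromov & Milman (1983). Forcing orthogonal increments is the classical strategy in vector balancing games (Spencer, 1977). The additional difficulty here is that the available increments are themselves produced by the library.

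Letting $H\to\infty$ and $\eta\to0$, and comparing with Theorem 3.1, gives the main result.

**Corollary 4.1.1 (Exact Policy Efficiency).** *For every $\gamma\in(0,1)$ and $k\ge1$, over all instances with $R>0$,*
$$\sup\frac{E_k^{\rm ad}}{R^2}=\sup\frac{E_k^{\rm fix}}{R^2}=\frac1{2\bigl(1+(k-1)(1-\gamma^2)\bigr)}.$$
*Hence, for $0<\epsilon\le R^2/2$, the least number of policies that guarantees error at most $\epsilon$ is*
$$\left\lceil1+\frac{R^2/(2\epsilon)-1}{1-\gamma^2}\right\rceil .$$
*The same holds for stationary policies in acyclic MDPs.*

For example, take $\gamma=0.99$ and a tolerated distance of $0.1R$. One initial distribution needs 100 policies in the worst case, while all initial distributions together need 4,976.

In the normalization of Cai et al. (2021), the worst-case count is $(1+o(1))\,Q^2/(2\epsilon(1-\gamma^2))$ as $\epsilon/Q^2\to0$. This follows from the second bound of Theorem 3.1 and from $Q=R$ in the hard instance.

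## 5. Policy Efficiency in Fixed Dimension

The hard instance has $m>k$, so it rules out an extension of the $O(Q^2/\epsilon)$ bound but says nothing about $m+1$. We now treat small $m$ using the ladder of Example 1.

### 5.1. Fixed Weight Case

**Theorem 5.1.** *Let $1\le m\le k$ and $d=\lceil\log_2(2k/m)\rceil$. There is an acyclic instance with $m$ measurements and*
$$E_k^{\rm fix}\ge\gamma^{2d}\,\frac{mR^2}{256\,k^2}.$$

The proof is in Appendix B.3. For $\gamma^2=d/(d+1)$, this matches the third bound of Theorem 3.1 within a factor $O(d)$. In that regime the worst-case number of policies is $R\sqrt{m/\epsilon}$, up to a logarithmic factor.

### 5.2. Adaptive Weight Case

Adaptive weights can help a great deal. If $m=1$, two policies give zero error for every $\beta$: one minimizes the measurement from all states, and the other maximizes it. No such statement holds for four measurements.

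**Theorem 5.2.** *Let $m\ge4$, $k\ge1$ and $d=\lceil\log_2(k+1)\rceil$. There is an acyclic instance with $m$ measurements, at most two actions per state, and*
$$E_k^{\rm ad}\ge c_0\,\frac{\gamma^{2d}R^2}{m^5\,k^{4+3/(m-1)}},$$
*where $c_0>0$ is an absolute constant.*

For fixed $\gamma$, the factor $\gamma^{2d}$ is at least an inverse polynomial in $k$. Thus $(R^2/\epsilon)^{\Omega(1)}$ policies are necessary.

The proof is in Appendix B.4. It shows that a good library would give a short message from which one can guess on which side of a hyperplane a point lies. A Fourier estimate rules this out. The estimate is a continuous relative of the discrepancy bound for low-dimensional halfspaces of Hatami et al. (2020).

## 6. Conclusions

Both memory guarantees of Cai et al. (2021) depend on fixing the initial distribution. When one library must serve all starts, the dimension-free count grows by the factor $1/(1-\gamma^2)$, and backward rounding attains the exact minimax error. The bound $m+1$ has no replacement that depends only on $m$.

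Two questions remain open. In MDPs with cycles, our upper bound uses a step counter, and we do not know whether stationary policies attain it. In fixed dimension, we have not determined the dependence on the horizon or, for adaptive weights, the exponent of $\epsilon$.

# Appendix

Section A derives the sampling baseline of Table 1 from known tools. Section B proves the theorems.

## A. More on Independent Sampling

The following multilinearity argument is that of Attia & Oliu-Barton (2019, Lemma 3.2). For a stationary policy $\pi$, put $D(\pi)=\det(I-\gamma P_\pi)>0$. By Cramer's rule, $D(\pi)$ and each coordinate of $D(\pi)J_s(\pi)$ are determinants whose row $s'$ is linear in $\pi(\cdot|s')$. Expanding all rows shows that
$$\mu(\sigma)=\frac{D(\sigma)}{D(\pi)}\prod_{s'}\pi(\sigma(s')|s')$$
is a probability distribution on stationary deterministic policies, with $\mathbb E_\mu J_s(\sigma)=J_s(\pi)$ for every $s$.

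Draw $\sigma_1,\dots,\sigma_k$ independently from $\mu$, and let $F_\beta=\|\frac1k\sum_jJ_\beta(\sigma_j)-J_\beta(\pi)\|$. Then $\mathbb EF_\beta^2\le R^2/k$, which is Maurey's bound. Changing one sample changes $F_\beta$ by at most $2R/k$, so $F_\beta-\mathbb EF_\beta$ is sub-Gaussian with variance factor $R^2/k$. For $N$ distributions, it follows that
$$\mathbb E\max_\beta F_\beta\le\frac{R}{\sqrt k}\bigl(1+\sqrt{2\ln N}\bigr).$$
In particular, for $k\ge L$ and $\eta\le1/2$, any instance satisfying the bound of Theorem 4.1 must have exponentially many starts as $L$ grows.

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.1

For a library, write $\Delta(s)=\frac1k\sum_jJ_s(\sigma_j)-J_s(\pi)$. Since $J_\beta(\pi)\in\Omega$, the uniform mixture has error at most $\frac12\max_s\|\Delta(s)\|^2$.

**Lemma B.1.** *Suppose that $\|\Delta(s')\|^2\le E$ at every successor $s'$ of $s$. After Algorithm 1, the new value of $\|\Delta(s)\|^2$ is at most each of*
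$$\gamma^2\Bigl(1-\frac1k\Bigr)E+\frac{R^2}k,\qquad\gamma^2E+\frac{Q^2}k,\qquad\gamma^2E+\frac{mR^2}{k^2}.$$

*Proof.* The vector $x_j(a)+J_s(\pi)$ is the long-term measurement of a policy from $s$. Hence $\|x_j(a)\|\le R$ and $\|x_j(a)+J_s(\pi)\|\le Q$. By the Bellman equation for $\pi$,
$$\bar x:=\frac1k\sum_{j,a}\pi(a|s)x_j(a)=\gamma\sum_{a,s'}\pi(a|s)P(s'|s,a)\Delta(s'),$$
so $\|\bar x\|^2\le\gamma^2E$.

Draw the $a_j$ independently from $\pi(\cdot|s)$, and put $X_j=x_j(a_j)$. Then
$$\mathbb E\Bigl\|\frac1k\sum_jX_j\Bigr\|^2=\|\bar x\|^2+\frac1{k^2}\sum_j\mathbb E\|X_j-\mathbb EX_j\|^2. \tag{2}$$
The $j$-th variance is at most $R^2-\|\mathbb EX_j\|^2$, and $\frac1k\sum_j\|\mathbb EX_j\|^2\ge\|\bar x\|^2$. This gives the first bound. Each variance is also at most $Q^2$, which gives the second.

For the third bound, consider the polytope of arrays $p_{ja}\ge0$ with
$$\sum_ap_{ja}=1\ \text{ for all }j,\qquad\frac1k\sum_{j,a}p_{ja}x_j(a)=\bar x .$$
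It is nonempty and has $k+m$ equality constraints, so a vertex has at most $k+m$ positive entries. At most $m$ rows of that vertex are not point masses. Draw the $a_j$ independently from its rows. Then (2) still holds, with at most $m$ nonzero variances, each at most $R^2$.

In each case the minimum in Algorithm 1 is at most the expectation. ∎

*Proof of Theorem 3.1.* Each bound in Lemma B.1 is a nondecreasing affine contraction in $E$. Their fixed points are the three quantities inside the minimum in the theorem. Choose one of the three maps, and let $E^*$ be its fixed point.

In an acyclic MDP, apply Algorithm 1 in reverse topological order, starting from $\Delta(\bot)=0$. This defines stationary policies with $\|\Delta(s)\|^2\le E^*$ for all $s$.

In a general MDP, start with any library. Repeatedly prepend one time step by applying Algorithm 1 at every state. By Lemma B.1, the infimum of $\max_s\|\Delta(s)\|^2$ over libraries is at most $E^*$. Libraries form a compact space in the product topology, and $J_s$ is continuous on it because $\gamma<1$. The infimum is therefore attained. ∎

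### B.2. Proof of Theorem 4.1

We use the notation of Section 4.1 and put
$$p=\exp(-m\delta^2/2)\le\frac1{8A^{k+H}}.$$

We need the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.6). If $G$ has independent $N(0,1/m)$ entries and $f$ is 1-Lipschitz, then
$$\Pr[f(G)\ge\mathbb Ef+\delta]\le p,\qquad\Pr[f(G)\le\mathbb Ef-\delta]\le p. \tag{3}$$
If $\Pr[f(G)\le\theta]>p$, the second inequality forces $\mathbb Ef<\theta+\delta$. The first inequality then gives the implication
$$\Pr[f(G)\le\theta]>p\quad\Longrightarrow\quad\Pr[f(G)>\theta+2\delta]\le p. \tag{4}$$

Define $b_1^2=\rho$, and $b_h^2=\rho(1-\gamma^2+\gamma^2/k)$ for $h\ge2$. By (1),
$$b_h^2\le1,\qquad q_h^2=b_h^2+\gamma^2q_{h-1}^2. \tag{5}$$

For $h\ge1$, call a symmetric $k\times k$ matrix $\Sigma$ *$h$-admissible* if all its diagonal entries equal $q_h^2$ and
$$w^\top\Sigma w\ge\Bigl(\tau_h+\frac\rho{|\mathrm{supp}\,w|}\Bigr)(\mathbf 1^\top w)^2\qquad\text{for all }w\in\mathbb R^k\setminus\{0\}.$$
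The only $0$-admissible matrix is $0$. Since $|\mathrm{supp}\,w|\le k$, every $h$-admissible matrix satisfies
$$\Sigma-e_h^2\mathbf 1\mathbf 1^\top\succeq0. \tag{6}$$

The first lemma shows that no assignment of actions destroys admissibility.

**Lemma B.2.** *Let $\Sigma$ be $(h-1)$-admissible, and let $\mathbf a\in\{1,\dots,A\}^k$. Then the matrix*
$$\Sigma^{\mathbf a}_{ij}=\begin{cases}b_h^2+\gamma^2\Sigma_{ij},&a_i=a_j,\\ \tau_h,&a_i\ne a_j\end{cases}$$
*is $h$-admissible.*

*Proof.* The diagonal entries equal $q_h^2$ by (5). Partition the indices into blocks $B$ according to the value of $a_j$. Let $w_B$ be $w$ with the entries outside $B$ set to zero, let $n_B=|\mathrm{supp}\,w_B|$, and omit the blocks with $n_B=0$. Then
$$w^\top\Sigma^{\mathbf a}w=\tau_h(\mathbf 1^\top w)^2+\sum_B\Bigl[(b_h^2-\tau_h)(\mathbf 1^\top w_B)^2+\gamma^2w_B^\top\Sigma w_B\Bigr].$$

For $h=1$, the bracket equals $\rho(\mathbf 1^\top w_B)^2$. For $h\ge2$, we have $b_h^2-\tau_h+\gamma^2\tau_{h-1}=\rho(1-\gamma^2)$, so the bracket is at least
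$$\bigl(\rho(1-\gamma^2)+\gamma^2\rho/n_B\bigr)(\mathbf 1^\top w_B)^2.$$
In both cases it is at least $\rho(\mathbf 1^\top w_B)^2/n_B$. Finally, the Cauchy–Schwarz inequality gives
$$\sum_B\frac{(\mathbf 1^\top w_B)^2}{n_B}\ge\frac{(\mathbf 1^\top w)^2}{|\mathrm{supp}\,w|}.\qquad∎$$

Now fix any library. Episodes start in $S_H$, so a state $s\in S_h$ with $h\ge1$ can be visited only at step $H-h$. Let $\sigma_j(s)$ be the action of the $j$-th policy at that state and step. Define the profiles by
$$v_j(\bot)=0,\qquad v_j(s)=c(s,a)+\gamma v_j(s_a)\quad\text{with }a=\sigma_j(s).$$
For $s\in S_H$ we have $v_j(s)=J_s(\sigma_j)$. For $Z=(Z_1,\dots,Z_k)\in(\mathbb R^m)^k$, put
$$D_h(Z)=\min_{s\in S_h}\max_j\|v_j(s)-Z_j\|.$$
Write $Z\sim\mathcal G(\Sigma)$ if the $m\times k$ matrix with columns $Z_j$ has independent rows with law $N(0,\Sigma/m)$.

**Lemma B.3.** *For each $0\le h\le H$, the level $S_h$ is nonempty, and there is an $h$-admissible matrix $\Sigma_h$ with*
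$$\Pr_{Z\sim\mathcal G(\Sigma_h)}\bigl[D_h(Z)>6h\delta\bigr]\le p.$$

*Proof.* For $h=0$ take $\Sigma_0=0$. Assume the claim for $h-1$.

*Step 1: a random state.* Draw the following independently, for $a=1,\dots,A$:
$$Y\sim N(0,e_{h-1}^2I/m),\qquad U^a\sim\mathcal G\bigl(\Sigma_{h-1}-e_{h-1}^2\mathbf 1\mathbf 1^\top\bigr),\qquad C_a\sim N(0,b_h^2I/m).$$
The law of $U^a$ exists by (6). Put $Z^a_j=Y+U^a_j$, so that each $Z^a$ has law $\mathcal G(\Sigma_{h-1})$. Let $s_a\in S_{h-1}$ attain $D_{h-1}(Z^a)$, with ties broken in a fixed order. Consider the following events.

1. $D_{h-1}(Z^a)\le6(h-1)\delta$ for all $a$.
2. $\|C_a\|\le2$ for all $a$.
3. The average $\bar C$ of the $C_a$ has norm at most $2\delta$.
4. $\|C_a+\gamma z\|\le\sqrt{b_h^2+\gamma^2\|z\|^2}+\delta$ for all $a$ and all $z\in K(s_a)$.

Event 1 fails with probability at most $Ap$, by induction. Since $\mathbb E\|C_a\|\le1$ and $\mathbb E\|\bar C\|\le A^{-1/2}\le\delta$, inequality (3) shows that events 2 and 3 fail with probabilities at most $Ap$ and $p$.

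For event 4, condition on $Y$ and the $U^a$. This fixes the sets $K(s_a)$ and does not change the law of the $C_a$. For fixed $z$ we have $\mathbb E\|C_a+\gamma z\|^2=b_h^2+\gamma^2\|z\|^2$. By (3) and a union bound, event 4 fails with probability at most $A^hp$.

All four events therefore hold with probability at least $1-4A^Hp\ge1/2$.

*Step 2: the state belongs to the MDP.* Suppose that the four events hold. Let $y_a\in\mathcal N$ be nearest to $C_a$, and form the candidate $s=((y_a,s_a))_a$. Then $\|\bar y\|\le3\delta$, so
$$\|c(s,a)-C_a\|\le4\delta. \tag{7}$$
By event 4, (7) and (5), every point of $K(s)$ has norm at most
$$\sqrt{b_h^2+\gamma^2\bigl(q_{h-1}+5(h-1)\delta\bigr)^2}+5\delta\le q_h+5h\delta.$$
Hence $s\in S_h$. In particular, $S_h$ is nonempty.

*Step 3: the library's choice.* For each fixed $\mathbf a\in\{1,\dots,A\}^k$, define
$$W^{\mathbf a}_j=C_{a_j}+\gamma Z^{a_j}_j .$$
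Without any conditioning, $W^{\mathbf a}\sim\mathcal G(\Sigma_{h-1}^{\mathbf a})$. Indeed, $m$ times the covariance of corresponding coordinates of $W_i^{\mathbf a}$ and $W_j^{\mathbf a}$ is $b_h^2+\gamma^2(\Sigma_{h-1})_{ij}$ if $a_i=a_j$. Otherwise they share only the term $\gamma Y$, and this quantity is $\gamma^2e_{h-1}^2=\tau_h$.

When the four events hold, event 1 and (7) show that the choice $\mathbf a=(\sigma_1(s),\dots,\sigma_k(s))$ satisfies
$$D_h(W^{\mathbf a})\le\max_j\|v_j(s)-W^{\mathbf a}_j\|\le4\delta+6(h-1)\delta=(6h-2)\delta.$$
Thus the union of the $A^k$ events $\{D_h(W^{\mathbf a})\le(6h-2)\delta\}$ has probability at least $1/2$. For some fixed $\mathbf a$,
$$\Pr\bigl[D_h(W^{\mathbf a})\le(6h-2)\delta\bigr]\ge\frac1{2A^k}>p. \tag{8}$$
Set $\Sigma_h=\Sigma_{h-1}^{\mathbf a}$, which is $h$-admissible by Lemma B.2.

*Step 4: concentration.* Let $r_1,\dots,r_k$ be the columns of $\Sigma_h^{1/2}$. They have norm $q_h\le1$. If $G$ is an $m\times k$ matrix with independent $N(0,1/m)$ entries, then $(Gr_1,\dots,Gr_k)\sim\mathcal G(\Sigma_h)$. The map $G\mapsto D_h(Gr_1,\dots,Gr_k)$ is 1-Lipschitz in the Frobenius norm. The claim follows from (8) and (4). ∎

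*Proof of Theorem 4.1.* By (6), we can write $Z\sim\mathcal G(\Sigma_H)$ as $Z_j=Y+U_j$, with independent
$$Y\sim N(0,e_H^2I/m),\qquad U\sim\mathcal G(\Sigma_H-e_H^2\mathbf 1\mathbf 1^\top).$$
Let $\lambda=Y/\|Y\|$. Each of the following $k+2$ inequalities fails with probability at most $p$.

- $D_H(Z)\le6H\delta$. This is Lemma B.3.
- $\|Y\|\ge e_H-2\delta$. This follows from (3) and the standard bound $\mathbb E\|Y\|\ge e_H\sqrt{1-1/m}\ge e_H-\delta$.
- $\lambda^\top U_j\ge-\delta$, for each $j$. Given $Y$, the left side is a centered Gaussian with variance at most $1/m$.

Since $(k+2)p<1$, they hold together for some outcome. Hence there are a state $s\in S_H$ and a unit vector $\lambda$ with
$$\lambda^\top J_s(\sigma_j)\ge e_H-3\delta-6H\delta\ge e_H-9H\delta\qquad\text{for every }j.$$
From this state, every mixture of the library is at distance at least $e_H-9H\delta$ from $\Omega=\{0\}$. Using $R\le1+5H\delta$ and $H\delta\le\eta e_H/28\le\eta/28$, we get
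$$\frac{e_H-9H\delta}{R}\ge e_H\,\frac{1-9\eta/28}{1+5\eta/28}\ge e_H\Bigl(1-\frac\eta2\Bigr).$$
Squaring and substituting $e_H^2=L/(k+L-1)$ completes the proof. ∎

### B.3. Proof of Theorem 5.1

Take the ladder of depth $d$. Give the state $(0,1)$ exactly $m$ actions, whose measurements are the standard basis vectors of $\mathbb R^m$. For the uniform policy,
$$J_{(h,t)}(\pi)=\gamma^h\,\frac tm\,\mathbf 1 .$$
The long-term measurement of a deterministic policy from $(h,t)$ is zero or $\gamma^h$ times a basis vector, so $R\le1$. Center this MDP, and let $\mathcal B$ be the point masses on level $d$.

Fix a library and weights. Each policy jumps in one cell, so some cell has at most $k/2^d\le m/2$ jumps. Before centering, the measurements of the mixture at the two ends of this cell differ in at most $m/2$ coordinates. The measurements of $\pi$ differ by $\gamma^d2^{-d}/m$ in every coordinate. At one of the two ends, the distance between the mixture and $\pi$ is therefore at least
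$$\frac12\cdot\frac{\gamma^d2^{-d}}m\sqrt{\frac m2}\ \ge\ \frac{\gamma^d\sqrt m}{8\sqrt2\,k},$$
where we used $2^d\le4k/m$. Half the square of this quantity is at least the stated bound. ∎

### B.4. Proof of Theorem 5.2

We first record a form of the classical smoothing property of the Radon transform.

**Lemma B.4.** *Let $n\ge2$, and let $f$ be a bounded, measurable, compactly supported function on $\mathbb R^n\times\mathbb R$. For $\delta>0$, put*
$$T_\delta f(a,b)=\int_{\mathbb R^n}\bigl[f(x,a^\top x+b-\delta)-f(x,a^\top x+b+\delta)\bigr]\,dx .$$
*Then, for every $W>0$,*
$$\|T_\delta f\|_{L^2([0,1]^n\times\mathbb R)}\le13\,\delta\,\bigl(W^{3/2}\|f\|_1+W^{1-n/2}\|f\|_2\bigr).$$

*Proof.* In this proof $\pi$ is the numerical constant, and Fourier transforms use the kernel $\exp(-2\pi i\,\xi^\top z)$. The transform of $T_\delta f(a,\cdot)$ at frequency $\omega$ is $-2i\sin(2\pi\omega\delta)\,\hat f(-\omega a,\omega)$. By Plancherel's theorem,
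$$\|T_\delta f\|_2^2\le(4\pi\delta)^2\int_{\mathbb R}\omega^2\int_{[0,1]^n}|\hat f(-\omega a,\omega)|^2\,da\,d\omega .$$
Since $|\hat f|\le\|f\|_1$, the part of the integral with $|\omega|\le W$ is at most $W^3\|f\|_1^2$. For $|\omega|>W$, substitute $\xi=-\omega a$. That part is at most
$$\int_{|\omega|>W}|\omega|^{2-n}\int_{\mathbb R^n}|\hat f(\xi,\omega)|^2\,d\xi\,d\omega\le W^{2-n}\|f\|_2^2 .$$
Take square roots and use $4\pi<13$. ∎

*Proof of Theorem 5.2.* Put
$$n=m-2,\qquad g=2^{-d}\ge\frac1{2k},\qquad\kappa=k^{3/(2(m-1))},\qquad\delta=\frac g{52(m+1)\kappa}.$$
For $a,x\in[0,1]^n$, $b\in[0,1]$ and $y\in[-1,m]$, define
$$u(a,b)=(-\tilde a,\,1,\,-\tilde b),\qquad\lambda(x,y)=(\tilde x,\,\tilde y,\,1).$$
Here a tilde denotes rounding each coordinate down to a multiple of $1/\lceil4m/\delta\rceil$. Both maps take finitely many values, with $\|u\|\le\sqrt m$ and $\|\lambda\|\le m+1$. The function $y-a^\top x-b$ is 1-Lipschitz in each of its $2n+2$ arguments on this domain, so
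$$\bigl|\lambda(x,y)^\top u(a,b)-(y-a^\top x-b)\bigr|\le\delta/2. \tag{9}$$

*The instance.* Take one ladder of depth $d$ for each value of $u$, with measurement $u$ at its state $(0,1)$. Center this MDP around the uniform policy, and let $\mathcal B$ be all distributions on the level-$d$ states. Then $R\le\sqrt m$.

Fix a library. Since $k<2^d$, ladder $u$ has a cell $[t_u,t_u+g]$ with no jump. Let $I_u$ be the set of indices of the policies that reach $(0,1)$ from its ends. For weights $w$, the centered measurements at these two ends are
$$\gamma^d\bigl(w(I_u)-t_u\bigr)u\qquad\text{and}\qquad\gamma^d\bigl(w(I_u)-t_u-g\bigr)u, \tag{10}$$
where $w(I)=\sum_{j\in I}w_j$.

*Weights for each direction.* Suppose that for every $\beta\in\mathcal B$ some mixture is within distance $\zeta$ of $0$. Fix $\lambda$. The function $\lambda^\top\sum_jw_jJ_\beta(\sigma_j)$ is bilinear in $(w,\beta)$. By the minimax theorem, there are weights $w^\lambda$ with
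$$\lambda^\top\sum_jw^\lambda_jJ_s(\sigma_j)\le(m+1)\zeta\qquad\text{for every level-}d\text{ state }s.$$
Put $\theta=2(m+1)\zeta/(\gamma^d\delta)$. Applying this inequality to the two states in (10) gives
$$\lambda^\top u\ge\tfrac\delta2\ \Rightarrow\ w^\lambda(I_u)\le t_u+\theta,\qquad\lambda^\top u\le-\tfrac\delta2\ \Rightarrow\ w^\lambda(I_u)\ge t_u+g-\theta. \tag{11}$$

*Averaging.* Define $f_j(x,y)=w_j^{\lambda(x,y)}$ on $[0,1]^n\times[-1,m]$, and $f_j=0$ elsewhere. For all $(x,a,b)\in[0,1]^{2n+1}$, (9) and (11) give
$$\sum_{j\in I_{u(a,b)}}\bigl[f_j(x,a^\top x+b-\delta)-f_j(x,a^\top x+b+\delta)\bigr]\ge g-2\theta .$$
Integrating over this unit cube and applying the Cauchy–Schwarz inequality in $(a,b)$ yields
$$g-2\theta\le\sum_{j=1}^k\|T_\delta f_j\|_{L^2([0,1]^n\times\mathbb R)}.$$

The $f_j$ are nonnegative and sum to one on a set of measure $m+1$. Hence $\sum_j\|f_j\|_1=m+1$ and $\sum_j\|f_j\|_2\le\sqrt{k(m+1)}$. Apply Lemma B.4 with $W=k^{1/(m-1)}$, for which $W^{3/2}=W^{1-n/2}\sqrt k=\kappa$. This gives
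$$g-2\theta\le26(m+1)\kappa\delta=g/2 .$$
Thus $\theta\ge g/4$, and so
$$\zeta\ge\frac{\gamma^dg\delta}{8(m+1)}\ge\frac{\gamma^d}{1664\,(m+1)^2k^2\kappa}.$$
This holds for every library. Since the error is half the squared distance and $R^2\le m$, the theorem follows. ∎
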